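# WHICH OBJECTIVES NEED AN ADVERSARY? A CLASSIFICATION OF VARIATIONAL BOUNDS FOR LATENT VARIABLE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Some objectives for latent variable models can be estimated directly, some are minimized jointly with an inference network, and some are minimized against an adversary. We determine exactly when each approach is possible, for every linear combination of entropies, mutual informations, cross-entropies and KL divergences over arbitrary directed graphs with shared conditionals. The answer is read off from the signs in a normal form. In every case, either Gibbs' inequality gives an exact representation with a constant number of samples, or every estimator of subexponential cost errs by an amount linear in the dimension, even with unlimited auxiliary networks. Gibbs' inequality is therefore complete for deriving tight variational bounds on these objectives.

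## 1 INTRODUCTION

Training objectives for latent variable models usually contain marginal probabilities that cannot be computed. There are two main remedies. Variational autoencoders (Kingma and Welling, 2013) add a network that lowers the same loss as the model. Adversarial methods (Goodfellow et al., 2014) add a network that raises it. The first is usually easier to train, and objectives first handled adversarially have sometimes turned out to have a cooperative form (Moyer et al., 2018). One would like to know in advance whether such a form exists.

Zhao et al. (2018) began a systematic study of which objectives can be trained under which computational constraints. For two groups of variables, they enumerate the KL objectives that a fixed list of identities can rewrite into a fixed list of terms, declared likelihood-based or likelihood-free. They leave open the cases of more variables and more general transformations. Their framework also cannot show that a discriminator is ever necessary, since a new estimator or bound could fall outside both lists.

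In this paper we settle the question for any number of variables and for all estimators. We expand an objective into irreducible terms. Apart from constants, there are four kinds:

- *Local* terms can be estimated directly.
- *Entropic* terms need an auxiliary network, which can be made either cooperative or adversarial.
- *Evidence* terms need a cooperative network when their coefficient is positive and an adversary when it is negative.
- *Blind* terms cannot be handled efficiently by any arrangement of networks.

Our main result is that these requirements never cancel between distinct terms, however the terms share variables and conditionals.

The constructions on the positive side are known (Barber and Agakov, 2003; Poole et al., 2019; Sobolev and Vetrov, 2019). In particular, Saad et al. (2022), building on Grosse et al. (2015), bound the marginal entropies of a generative model from both sides. Our contribution is the converse. Earlier impossibility results concern individual quantities: lower bounds on entropy and KL divergence from samples (McAllester and Stratos, 2020), a single partition function (Block and Shetty, 2026), and divergences dominated by rare events (Aiyer et al., 2026). We borrow their basic devices of rare events and unobserved collisions. The asymmetry between lower and upper bounds on a sum is also familiar from interactive proofs (Goldwasser and Sipser, 1986; Fortnow, 1987).

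Hardness of individual quantities does not classify their combinations: the ELBO itself is a sum of two intractable divergences. The new step is to perturb one irreducible term while leaving all the others almost fixed. We do this by studying the complex poles of their derivatives. One ingredient is a version, for labelled and normalized models, of the independence of homomorphism counts of connected graphs (Erdős et al., 1979).

Section 2 defines the objectives, Section 3 states the classification, and Section 4 applies it. The proofs are in Appendix B.

## 2 The Family of Information Objectives

### 2.1 Modules and Programs

Fix a finite set of *modules*, each with a fixed number of inputs. Some modules without inputs are *data modules*, which can only be sampled. The rest are *model modules*, such as priors, encoders and decoders, which can be sampled and evaluated.

An *instance* $\theta$ on a finite alphabet $\mathcal X$ assigns a conditional distribution $\theta_k(y\mid u_1,\dots,u_r)$ on $\mathcal X$ to each module $k$. It is *positive* if all its probabilities are positive. It is a *$d$-bit instance* if $\mathcal X=\{0,1\}^d$ and all its probabilities are at least $4^{-d}$. This floor keeps every log-probability $O(d)$.

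**Definition 1** (Program). *A program $A$ is a finite directed acyclic graph in which each node $v$ has a module $k_v$ and an ordered tuple $\mathrm{pa}(v)$ of input nodes. Its law is*
$$A_\theta(x)=\prod_v\theta_{k_v}(x_v\mid x_{\mathrm{pa}(v)}).$$
*The marginal on a set of nodes $S$ is written $A_{\theta,S}$.*

A module may occur in many programs, and many times in one program.

**Definition 2** (Information Objective). *An information objective is a finite real linear combination of terms*
$$-\mathbb E_{x\sim A_\theta}\left[\log B_{\theta,S}(x\circ\iota)\right],\tag{1}$$
*where $A$ and $B$ are programs, $S$ is a set of nodes of $B$, and $\iota$ maps $S$ to the nodes of $A$.*

### 2.2 Relationship with Existing Models

**1)** With a data module $q(x)$ and model modules $q(z|x)$, $p(z)$ and $p(x|z)$, Definition 2 contains the twelve-term KL family enumerated by Zhao et al. (2018). This includes the ELBO, $\beta$-VAE, and the KL forms of InfoVAE, InfoGAN and BiGAN.

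**2)** Taking $A=B$ and $\iota$ the inclusion gives all marginal entropies, and hence conditional mutual informations and total correlations.

**3)** Longer programs give hierarchical models, diffusion chains with tied weights, and repeated encoding and decoding.

## 3 Enumeration of Tractable Families

### 3.1 Cooperative and Adversarial Schemes

**Definition 3** (Scheme). *A scheme in dimension $d$ is a randomized algorithm that draws data samples, samples and evaluates model modules at inputs of its choice, reads an auxiliary argument $\omega$ from a set fixed in advance, and outputs a real number. Let $J(\theta,\omega)$ be its expected output. The value $V(\theta)$ of the scheme depends on its type:*

| Type | Value $V(\theta)$ |
|---|---|
| direct | $J(\theta)$, with no auxiliary argument |
| cooperative | $\inf_\omega J(\theta,\omega)$ |
| adversarial | $\sup_\omega J(\theta,\omega)$ |
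| mixed | $\inf_{\omega_1}\sup_{\omega_2}J(\theta,\omega_1,\omega_2)$ |

*The scheme has **cost** at most $Q$ if, for every $d$-bit instance and auxiliary argument, it uses at most $Q$ data samples and model queries and its output has second moment at most $Q$. It has **error** at most $e$ for an objective $\mathcal L$ if some function $C$ of the data modules alone satisfies $|V-\mathcal L-C|\le e$ on all $d$-bit instances.*

A cooperative scheme with error zero is a tight variational upper bound. It turns training into a single minimization over the model and $\omega$.

We place no limit on computation or on the size of $\omega$, and the optimal $\omega$ may encode the entire instance. Importance weighting, annealing, contrastive estimators and discriminators are all allowed. The moment condition charges a scheme for its variance, which can be exponential for moment-based bounds such as that of Dieng et al. (2017).

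For a given type, we call $\mathcal L$:

- **tractable** if in every dimension there is a scheme with error zero, $O(1)$ samples and queries, and output of size $O(d)$;
- **intractable** if there is $\kappa>0$ such that, for all large $d$, every scheme of cost at most $2^{\kappa d}$ has error at least $\kappa d$.

Since $|\mathcal L|=O(d)$, intractability means that no such scheme improves by more than a constant factor on always outputting zero.

### 3.2 A Normal Form

A *factor* is an expression $k(v\mid v_1,\dots,v_r)$, with output vertex $v$ and input vertices $v_1,\dots,v_r$. We write $\theta_f$ for the value of a factor $f$ under an assignment to its vertices. A program can be viewed as its collection of factors.

**Definition 4** (Pattern). *A pattern $F$ is a nonempty finite multiset of factors, whose vertices are divided into a visible set $W$ and a hidden set $H$, such that:*

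1. *Each hidden vertex is the output of exactly one factor, and there is no directed cycle among hidden vertices.*
2. *Each hidden vertex is an input of some factor.*
3. *The factors cannot be split into two nonempty groups that share no hidden vertex.*

*Its partition function is $Z_F(x_W)=\sum_{x_H}\prod_{f\in F}\theta_f$.*

A pattern without hidden vertices is a single factor. Any multiset of factors satisfying conditions 1 and 2 splits uniquely into patterns, which we call its *components*.

To expand a term (1), keep only $S$ and its ancestors in $B$, hide the nodes outside $S$, and rename $S$ by $\iota$. The marginal is then the product of the partition functions of the components. For each component $F$, keep in $A$ only the visible vertices $W$ of $F$ and their ancestors. We call the resulting pair $(A,F)$ an *atom*, with value
$$T_{A,F}(\theta)=-\mathbb E_{x\sim A_\theta}[\log Z_F(x_W)].$$
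Two atoms are identified if they differ only by a renaming of vertices. Collecting equal atoms gives the **normal form**
$$\mathcal L=\sum_j c_jT_j,\qquad c_j\ne0.\tag{2}$$

**Definition 5** (Kinds of Atoms). *An atom $(A,F)$ is **matched** if, after hiding the nodes of $A$ outside $W$, one component of $A$ equals $F$ up to the names of hidden vertices. An atom is:*

- ***constant** if $A$ and $F$ contain only data modules;*
- ***local** if $F$ is a single model factor;*
- ***entropic** if it is matched and $F$ has a hidden vertex;*
- *an **evidence** atom if it is unmatched and $F$ has a hidden vertex but no data factor;*
- ***blind** if it is unmatched, is not constant, and $F$ has a data factor.*

Every atom is of exactly one kind, and its kind is determined by the graphs. Appendix A gives examples.

### 3.3 Enumeration of Information Objectives

Let $\mathcal L$ be any information objective, written in normal form.

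**Theorem 1.** *$\mathcal L$ is tractable for direct schemes if all its atoms are constant or local. Otherwise it is intractable for direct schemes.*

The next theorem is the central one. It says when an adversary can be avoided.

**Theorem 2.** *$\mathcal L$ is tractable for cooperative schemes if it has no blind atom and every evidence atom has a positive coefficient. Otherwise it is intractable for cooperative schemes. The same holds for adversarial schemes, with "negative" in place of "positive".*

**Theorem 3.** *$\mathcal L$ is tractable for mixed schemes if it has no blind atom. Otherwise it is intractable, even for schemes that know the model modules completely and use any finite alternation of infima and suprema.*

The schemes in the positive statements use only Gibbs' inequality, applied atom by atom. This gives a completeness result.

**Corollary 1.** *If an information objective has schemes of some type with cost $2^{o(d)}$ and error $o(d)$, then Gibbs' inequality gives it an exact scheme of the same type with $O(1)$ samples and queries.*

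We outline the lower bound in Theorem 2. For a fixed visible assignment, $Z_F$ is an irreducible polynomial in the conditional probabilities. The derivative of an atom is a sum of fractions with these polynomials as denominators. For a matched atom, the sampling probability cancels the denominator. For an unmatched atom a pole survives, and its residue identifies the atom.

It follows that some pair of instances $\theta,\theta'$ has the following property: substituting $\theta'$ inside the partition functions raises a chosen one and barely affects the others. We take tensor powers and hide $\theta'$ behind one of exponentially many rare latent tags. The objective moves by $\Omega(d)$. An auxiliary argument chosen for the original instance cannot locate the tag, so the bound it gives barely moves.

### 3.4 Extensions and Limitations

The obstructions persist when the algorithm can inspect the networks. A *circuit scheme* runs in polynomial time, receives circuits that sample and evaluate the model modules, takes an auxiliary string of polynomial length, and has polynomially bounded second moment. Theorem 3 already covers blind atoms in this setting.

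**Theorem 4.** *Suppose $\mathcal L$ has no blind atom.*

***1)** If an evidence atom has a negative coefficient, there is no cooperative circuit scheme with error $o(d)$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. The same holds for a positive coefficient and adversarial schemes.*

***2)** If $\mathcal L$ has an entropic atom and no evidence atom, there is no direct circuit scheme with error $O(1)$, under the decisional Diffie–Hellman assumption against polynomial-size circuits.*

Our results have three limits. First, the lower bounds are worst-case, and restricted architectures may be easier. Second, tightness refers to unrestricted auxiliary networks, and does not say that gradient descent finds their optimum. Third, Definition 2 excludes objectives built from other divergences, and expectations under exact posteriors that no program samples.

## 4 Applications

### 4.1 Which Lagrange Multipliers Need an Adversary

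Consider the KL family of Zhao et al. (2018), with the prior treated as a model module. Let $\alpha_1,\alpha_2\in\mathbb R$ weight $I_p(x;z)$ and $I_q(x;z)$. Let $\lambda_{xz},\lambda_x,\lambda_z,\lambda_{z|x},\lambda_{x|z}\ge0$ weight the joint, marginal and conditional divergences $D_{\rm KL}(q\|p)$. Let the corresponding $\lambda'\ge0$ weight $D_{\rm KL}(p\|q)$. Each conditional divergence is averaged under the distribution in its first argument.

Up to constant, local and entropic atoms, the objective equals
$$(\lambda_x-\lambda_{z|x})\,\mathbb E_q[-\log p(x)]+(\lambda'_{xz}+\lambda'_x+\lambda'_{x|z})\,\mathbb E_p[-\log q(x)]+(\lambda'_z-\lambda'_{x|z})\,\mathbb E_p[-\log q(z)].$$
The first expectation is an evidence atom, and the other two are blind.

**Corollary 2.** *This objective is tractable for some type of scheme if and only if $\lambda'_{xz}=\lambda'_x=\lambda'_z=\lambda'_{x|z}=0$. In that case it needs an adversary if and only if $\lambda_{z|x}>\lambda_x$.*

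Thus the information preferences $\alpha_1,\alpha_2$ never force adversarial training. What forces it is pricing inference error above misfit to the data. The two unary likelihood-free terms $D_{\rm KL}(q(z)\|p(z))$ and $D_{\rm KL}(p(z)\|q(z))$ also behave very differently. The first needs no discriminator, while no discriminator makes the second tractable.

### 4.2 Beyond Two Groups of Variables

**1)** Every atom of a marginal entropy is matched. So total correlation penalties, which Kim and Mnih (2018) estimate with a discriminator, have exact cooperative forms with either sign and on any graph. The same holds for conditional mutual information penalties.

**2)** Consider the model $p(z)p(x|z)p(y|z)$, with observations $(x,y)$ produced by a program that uses other modules. The weighted objective
$$-\mathbb E\log p(x)-\lambda\,\mathbb E\log p(y|x)$$
has two evidence atoms, with coefficients $1-\lambda$ and $\lambda$. It has an efficient tight variational upper bound exactly when $0\le\lambda\le1$.

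**3)** For two datasets and a hierarchical or diffusion model, the likelihood margin $-\mathbb E_{D_+}\log p(x)+\mathbb E_{D_-}\log p(x)$ has evidence atoms of both signs. It has no efficient tight bound in either direction and requires a mixed scheme.

## 5 Conclusion

The signs in a graphical normal form decide whether an information objective can be trained directly, cooperatively, adversarially, only by a mixed scheme, or by none of these. Whenever an efficient tight bound exists, Gibbs' inequality supplies one. It remains open to classify objectives with nonlinear divergences, and objectives with simulators that take inputs but cannot be evaluated.

## A Examples of Atoms

**Example 1.** In the two-variable setting, $-\mathbb E_q\log p(x|z)$ is local and $-\mathbb E_p\log p(x)$ is entropic. The atom $-\mathbb E_q\log p(x)$ has the same pattern as the latter, but it is an evidence atom.

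**Example 2.** Let $A$ be $p(z)k_1(u|z)k_2(x|z,u)$, and let $Z_F(u,x)=\sum_hp(h)k_2(x|h,u)$. Every factor of $F$ occurs in $A$, but the component of $z$ in $A$ also contains $k_1$. So this is an evidence atom. Being able to simulate all the modules does not by itself give bounds on both sides.

**Example 3.** The sums $\sum_hp(h)k(x|h)^m$ for $m=1,2,3$ give three distinct atoms with the same modules. A rare $h$ that explains $x$ contributes to all three. This is why a lower bound for one atom does not immediately give one for their combinations.

## B Proofs

Logarithms are natural, and $\mathbb H$ denotes entropy. Let $s$ bound the number of factors in every program and pattern in (2), and let $R$ be the largest number of inputs of a module. We drop constant atoms from $\mathcal L$, since $C$ absorbs them.

### B.1 The Positive Statements

A local atom is estimated by running $A$ once and evaluating one module. For an evidence atom, Gibbs' inequality gives
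$$T_{A,F}=\min_r\ \mathbb E_{x\sim A}\,\mathbb E_{h\sim r(\cdot|x_W)}\Big[\log r(h|x_W)-\sum_{f\in F}\log\theta_f\Big].\tag{3}$$

For an entropic atom, identify $F$ with the matching component of $A$, and let $\bar H$ be the set of nodes of $A$ outside $H$. The conditional law of $x_H$ given $x_{\bar H}$ is $\prod_{f\in F}\theta_f/Z_F(x_W)$, which depends only on $x_W$. Hence
$$T_{A,F}=\sum_{f\in F}\mathbb E_A[-\log\theta_f]-\mathbb H(x_H|x_W),\tag{4}$$
where the terms of the sum are local or constant. Since $\mathbb H(x_H|x_W)=\mathbb H(x)-\mathbb H(x_{\bar H})$, Gibbs' inequality also gives
$$\mathbb H(x_H|x_W)=\min_r\mathbb E_A[-\log r(x_H|x_W)]=\max_{r'}\mathbb E_A\Big[\log r'(x_{\bar H})-\sum_{f\in A}\log\theta_f\Big].\tag{5}$$
Data factors in the last sum contribute constants and can be omitted.

All optimal auxiliary distributions have probabilities at least $4^{-sd}$. We restrict to such distributions, so every integrand is $O(d)$.

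Give each atom its own auxiliary distribution. By (5), an entropic atom with a coefficient of either sign can be written as a minimum or as a maximum. By (3), an evidence atom contributes a minimum when $c_j>0$ and a maximum when $c_j<0$. Summing proves the positive statements of Theorems 1–3. □

### B.2 Independence of Partition Functions

Let $\Theta$ be the complex affine space of pairs $(\theta,\delta)$ of arrays indexed like instances on $\mathcal X$, where each row of $\theta$ sums to one and each row of $\delta$ sums to zero.

A *marked* pattern has one distinguished factor, which is evaluated with $\delta$ in place of $\theta$. A *pattern over* $N\subseteq\mathcal X$ is one whose visible vertices are symbols in $N$, each assigned itself. Its partition function is a polynomial on $\Theta$. Let $\mathcal P_N$ be the finite set of marked and unmarked patterns over $N$ with at most $s$ factors, up to renaming of hidden vertices.

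**Lemma 1.** *If $\mathcal X$ is large enough, the following hold whenever $|N|\le2s$.*

*(a) The map $(Z_P)_{P\in\mathcal P_N}:\Theta\to\mathbb C^{\mathcal P_N}$ is onto.*

*(b) For unmarked $P$, the polynomial $Z_P$ is irreducible.*

*Proof.* A *table* consists of a finite set $Y$ of further symbols, together with arbitrary complex values for the entries of $\theta$ and $\delta$ whose arguments all lie in $N\cup Y$. If $|\mathcal X|>|N|+|Y|$, a table extends to a point of $\Theta$ as follows. Choose a symbol $\perp\notin N\cup Y$, set all other entries with output different from $\perp$ to zero, and use the output $\perp$ to correct the row sums.

In a nonzero summand of $Z_P$, a factor with output in $N\cup Y$ has all its inputs there. By conditions 1 and 2 of Definition 4 and backward induction, every hidden vertex takes a value in $N\cup Y$.

Let $Z_P^\circ$ be the part of the sum in which all hidden values lie in $Y$. Sorting the remaining summands by their hidden values in $N$ gives
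$$Z_P=Z_P^\circ+\text{a polynomial in the }Z_{P'}^\circ\text{ with fewer hidden vertices}.$$
This change of variables is triangular. So for (a) it suffices to attain every vector $(Z_P^\circ)$ with tables of bounded size.

Patterns without hidden vertices are individual entries with all arguments in $N$. These entries occur in no other $Z_P^\circ$ and can be set freely. Let $\mathcal V$ be the set of attainable vectors for the remaining patterns.

*$\mathcal V$ is closed under addition.* Join two tables with disjoint sets $Y_1,Y_2$, giving value zero to entries that involve both. By condition 3, all hidden values in a nonzero summand lie in the same set.

*$\mathcal V$ is closed under multiplication by $\lambda\in\mathbb C$.* Multiplying every entry with output in $Y$ by $t$ multiplies $Z_P^\circ$ by $t^{|H|}$. By Newton's identities, there are $t_1,\dots,t_s\in\mathbb C$ with $\sum_lt_l^e=\lambda$ for $e=1,\dots,s$. Join the $s$ rescaled copies.

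*$\mathcal V$ lies in no hyperplane through the origin.* Suppose a nontrivial linear relation among the $Z_P^\circ$ holds for all tables with $|Y|=s$. Choose a pattern $P$ in the relation with the most hidden vertices. An injective assignment of these vertices to $Y$ gives a monomial in the table entries. Any pattern in the relation that produces this monomial must also do so injectively, and so equals $P$. The monomial cannot cancel, a contradiction.

Thus $\mathcal V$ is the whole space. Fix tables attaining a basis. Every vector is attained by joining $s$ rescaled copies of each, which bounds the size and proves (a).

For (b), a pattern without hidden vertices gives a nonconstant affine function. Otherwise, let $P$ have $e$ factors, so $\deg Z_P\le e$. Take $Y=\{1,2,3\}$. Give the value $\xi_l$ to each entry whose arguments lie in $N\cup\{l\}$ and include $l$, and multiply it by $t$ if its output is $l$. Set the other table entries to zero. Then $Z_P$ is a form of degree $e$ in $\xi$, and
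$$t^{-|H|}Z_P\to\xi_1^e+\xi_2^e+\xi_3^e\quad\text{as }t\to\infty.$$
The limit is irreducible, because it defines a smooth plane curve. Reducible forms of degree $e$ are a closed set in projective space. So for large $t$, the restriction of $Z_P$ along this affine map of $\xi$ is irreducible of degree $e$. A nontrivial factorization of $Z_P$ would write that restriction as a product of two polynomials of degree less than $e$, which is impossible. □

### B.3 Isolating an Atom

For an atom $(A_j,F_j)$, write $A_j(x)$ for the marginal probability of $x\in\mathcal X^{W_j}$ and $Z_j(x)$ for its partition function. Write $Z_{j,f}(x)$ for the partition function with the factor $f$ marked, and define
$$D_{j,f}(\theta,\delta)=\sum_xA_j(x)\frac{Z_{j,f}(x)}{Z_j(x)}.$$

**Lemma 2.** *On a large enough alphabet, with $\theta$ positive and $\delta$ real, the following hold for atoms whose programs and patterns have at most $s$ factors.*

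*(a) The functions $T_j$ of distinct atoms are linearly independent.*

*(b) The functions $D_{j,f}$ of unmatched atoms are linearly independent, when we take one pair $(j,f)$ from each isomorphism class of marked atoms.*

*Proof.* We begin with (b). Suppose $\sum\lambda_{j,f}D_{j,f}=0$, where every coefficient that appears is nonzero. This is then an identity of rational functions on $\Theta$.

Substituting $x$ for the visible vertices of $F_j$ gives a pattern $F_j^x$ over at most $s$ symbols. Group the terms by this pattern:
$$\sum_P\frac{\Phi_P}{Z_P}=0,\qquad\Phi_P=\sum_{(j,f,x):\,F_j^x=P}\lambda_{j,f}\,A_j(x)\,Z_{j,f}(x).$$
By Lemma 1, the $Z_P$ are irreducible and pairwise nonproportional. Hence $Z_P$ divides $\Phi_P$ for every $P$.

Choose an atom in the relation with $|W_j|$ largest. Choose an injective assignment of $W_j$, with image $N$, and let $P$ be the resulting pattern. Every assignment $x$ that contributes to $\Phi_P$ has image $N$. By maximality it is a bijection onto $N$.

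For such an $x$, the marginal $A_j(x)$ is the product of the partition functions of the components of $A_j$, regarded as patterns over $N$. So each summand of $\Phi_P$ is a multiple of a monomial in the quantities $Z_{P'}$, $P'\in\mathcal P_N$.

This monomial determines the marked atom. Gluing its unmarked patterns along $N$ recovers $A_j$, and its marked pattern recovers $(F_j,f)$. Hence distinct marked atoms cannot cancel. Moreover, $Z_P$ does not occur in the monomial, because the atom is unmatched.

Thus $\Phi_P$ is a nonzero polynomial in the quantities other than $Z_P$. By Lemma 1(a), some point of $\Theta$ has $Z_P=0$ and $\Phi_P\ne0$. This contradicts divisibility.

For (a), grouping a relation in the same way gives
$$\sum_P\Phi_P\log Z_P=0,\qquad\Phi_P=\sum_{(j,x):\,F_j^x=P}\lambda_jA_j(x).$$
Continue this identity analytically through the connected set on which all the $Z_P$ are nonzero. Go once around a smooth point of $\{Z_P=0\}$ that lies on none of the other hypersurfaces. The left side changes by $2\pi i\Phi_P$, so $\Phi_P=0$. But for $P$ chosen as before, each monomial together with $P$ determines its atom. Lemma 1(a) then gives $\Phi_P\neq0$. □

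Let $\theta,\theta'$ be positive instances, and let $E$ be a set of factors of $F_j$. Write $Z_j^E$ for the partition function that uses $\theta'$ on $E$ and $\theta$ on the other factors. Define
$$g_j(E)=\mathbb E_{x\sim(A_j)_\theta}\log\frac{Z_j^E(x)}{Z_j^\varnothing(x)}.$$

**Lemma 3.** *Fix an unmatched atom $i$ of $\mathcal L$ and $\eta>0$. There are positive instances $\theta,\theta'$ with dyadic rational probabilities, and a number $g>0$, such that:*

- *$g_i(E)>g$ for every nonempty $E$;*
- *$|g_j(E)|<\eta g$ for every other unmatched atom $j$ of $\mathcal L$ and every $E$.*

*Proof.* By Lemma 2(b), the vectors $(D_{j,f}(\theta,\delta))_{j,f}$ span their whole space. They are linear in $\delta$. So there are finitely many pairs $(\theta_l,\delta_l)$ with
$$\sum_lD_{j,f}(\theta_l,\delta_l)=\mathbf 1[j=i]\quad\text{for all unmatched }j\text{ and all }f.$$
On the product alphabet, put $\theta=\bigotimes_l\theta_l$ and $\theta'=\bigotimes_l(\theta_l+\varepsilon\delta_l)$. Laws and partition functions factor over tensor products, so
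$$g_j(E)=\varepsilon|E|\,\mathbf 1[j=i]+O(\varepsilon^2).$$
Take $\varepsilon$ small and $g=\varepsilon/2$. The inequalities are strict, so they survive a close dyadic approximation. □

### B.4 Conventions for the Lower Bounds

Each construction starts from fixed instances on an alphabet $\mathcal X$ and uses their $n$-fold tensor powers $\theta^n$ and $\theta'^n$. It also uses $M=2^{\lfloor\gamma n\rfloor}$, for a small constant $0<\gamma<1$. Constants in $O(\log M)$ will depend only on $\mathcal L$. We use four observations.

**Padding.** Each constructed alphabet has size $2^{O(n)}$. Given $d$, take $n=\lfloor d/K\rfloor$ for a large constant $K$. Embed the alphabet in $\{0,1\}^d$, let rows with an unused input symbol be uniform, and mix every row with weight $2^{-d}$ of the uniform distribution. The result is a $d$-bit instance.

Padding changes the law of each program by at most $s2^{-d}$ in total variation. It changes each partition function at an original assignment by at most $s2^{-d}$. To see this, note that $Z_F(x)$ is the probability that sampling the factors in order reproduces the visible outputs. For large $K$, the effect on $\log Z_F(x)$ is therefore $o(1)$ whenever $Z_F(x)\ge2^{-O(n)}$. After padding, all logarithms are $O(d)$, so events of probability $O(1/M)$ contribute $o(1)$ to any atom.

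**Entropies.** If the laws of a program under two $d$-bit instances are $O(1/M)$ apart in total variation, its marginal entropies differ by $O(1+d/M)=O(1)$, by Fano's inequality. The same bound applies to the effect of padding on entropies. By (4), an entropic atom is a linear combination of such entropies.

**Means.** Suppose two outputs have second moments at most $Q$ and total variation distance at most $\tau$. By coupling and Cauchy–Schwarz, their means differ by at most
$$2\sqrt{Q\tau}.\tag{6}$$

**Tensor powers.** Let $\mathcal E_j$ be a list of at most $2^s$ sets of factors of $F_j$ that includes $\varnothing$, with weights $w_E\in[M^{-2s},1]$. For the instances $\theta^n,\theta'^n$, each $\log(Z_j^E/Z_j^\varnothing)$ is a sum of $n$ bounded i.i.d. variables with mean $g_j(E)$. Hence
$$\mathbb E_{(A_j)_{\theta^n}}\log\frac{\sum_{E\in\mathcal E_j}w_EZ_j^E}{Z_j^\varnothing}=n\max_{E\in\mathcal E_j}g_j(E)+O(\log M)+O(\sqrt n).\tag{7}$$
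The numerator and denominator are at least $2^{-O(n)}$, so padding does not affect this estimate.

When applying Lemma 3, we take $\eta\sum_j|c_j|\le|c_i|/4$. If $\mathcal E_i$ contains a nonempty set, then
$$\operatorname{sign}(c_i)\sum_jc_j\max_{E\in\mathcal E_j}g_j(E)\ge\tfrac34|c_i|g,\tag{8}$$
where the sum runs over the evidence and blind atoms.

### B.5 Proof of Theorem 3

Let $i$ be a blind atom, and let $D$ be a data module that occurs in $F_i$. Take $\theta,\theta'$ from Lemma 3.

Let $\sigma_0$ be $\theta^n$. Let $\sigma_1$ be the same instance with the law of $D$ replaced by
$$(1-1/M)\,\theta_D^n+(1/M)\,\theta_D'^n.$$
Pad both instances. The laws of each program are $O(1/M)$ apart and the model modules agree. So the local and entropic atoms differ by $O(1)$.

For the other atoms, expand the mixture in each $D$-factor. This gives (7), with $\mathcal E_j$ consisting of all sets of $D$-factors of $F_j$. By (8), for small $\gamma$ and large $n$,
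$$|\mathcal L(\sigma_1)-\mathcal L(\sigma_0)|\ge|c_i|gn/2.\tag{9}$$

We must rule out the possibility that $C$ absorbs this difference. Let $\mu$ be the padded law of $D$ in $\sigma_0$. For $b=0,1$, let $\tau_b$ have the same data as $\sigma_b$, with every model module ignoring its inputs and sampling from $\mu$. We compare the atoms of $\tau_0$ and $\tau_1$.

- Local and entropic atoms differ by $O(1)$, as before.
- If $F_j$ has a hidden vertex, each factor with a visible output has a hidden input, and so is a model factor. Then $Z_j(x)$ is a product of values of $\mu$ and is the same in both instances. The atom changes by $o(1)$.
- Each remaining atom is a single data factor evaluated at a model node, whose law is $\mu$. Its change is either zero or a KL divergence bounded by $-\log(1-1/M)$.

Therefore
$$|\mathcal L(\tau_1)-\mathcal L(\tau_0)|=O(1).\tag{10}$$

Consider a scheme of cost $Q$ and error $e$. Within each pair the model is identical, and the data samples can be coupled except with probability $Q/M$. By (6), the expected outputs differ by at most $2Q/\sqrt M$, uniformly in all auxiliary arguments. Infima and suprema preserve this bound.

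The change in $C$ is the same for the two pairs. Subtracting, (9) and (10) give
$$4e\ge|c_i|gn/2-O(1)-4Q/\sqrt M.$$
For $Q\le M^{1/4}$ the right side is $\Omega(d)$. □

### B.6 Proof of Theorem 2

By Theorem 3 we may assume that there is no blind atom. Suppose an evidence atom $i$ has $c_i<0$, and take $\theta,\theta'$ from Lemma 3.

A symbol is either $\perp$ or a pair $(a,t)$, with content $a\in\mathcal X^n$ and tag $t\in\{0,\dots,M\}$. For each $\Lambda\subseteq\{1,\dots,M\}$ we define an instance $\sigma_\Lambda$. Data modules draw their content from $\theta^n$ and use tag $0$. A model module acts on the contents of its inputs as follows.

1. If all inputs have tag $0$, or there are no inputs, then with probability $1-1/M$ it uses $\theta^n$ and outputs tag $0$. Otherwise it uses $\theta'^n$ and outputs a uniform nonzero tag.
2. If all inputs have tags in $\Lambda\cup\{0\}$ and some tag is nonzero, it uses $\theta'^n$. It outputs tag $0$ or the first nonzero input tag, each with probability $1/2$.
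3. In all other cases it outputs $\perp$.

Pad these instances. For every $\Lambda$, the law of each program is within $O(1/M)$ of the law with all tags $0$ and contents drawn from $\theta^n$. Rows whose inputs all have tag $0$ do not depend on $\Lambda$. Hence the local and entropic atoms vary by $O(1)$ as $\Lambda$ varies.

Now consider an evidence atom $j$ at a visible assignment with all tags $0$, before padding. In a nonzero summand of its partition function, every hidden vertex has a tag in $\Lambda\cup\{0\}$. Otherwise rule 3 would propagate $\perp$ to a visible output.

Let $U$ be the set of hidden vertices with nonzero tags, and let $E(U)$ be the set of factors that touch $U$. Exactly these factors use $\theta'^n$. Summing over contents and then over tags, the partition function is
$$\sum_{U\subseteq H_j}w_U\,Z_j^{E(U)},$$
where $w_U\le1$ is the total probability of the corresponding tag assignments and does not depend on the contents.

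If $\Lambda=\varnothing$, only $U=\varnothing$ contributes, with weight at least $2^{-s}$. If $\Lambda\ne\varnothing$, give every vertex of $U$ the same tag from $\Lambda$. Each factor then produces its required tag with probability at least $M^{-2}$, so $w_U\ge M^{-2s}$ for every $U$.

Atoms are negative logarithms and $c_i<0$. So (7) and (8) give, for small $\gamma$ and large $n$,
$$\mathcal L(\sigma_\Lambda)-\mathcal L(\sigma_\varnothing)\ge|c_i|gn/2\qquad\text{for every }\Lambda\ne\varnothing.\tag{11}$$

Take a cooperative scheme of cost $Q$ and error $e$. Choose $\omega$ with $J(\sigma_\varnothing,\omega)\le V(\sigma_\varnothing)+1/M$. A run on $(\sigma_\varnothing,\omega)$ uses at most $RQ$ tags in the inputs of its queries. So some nonzero tag $t$ is used with probability at most $RQ/M$.

The instances $\sigma_\varnothing$ and $\sigma_{\{t\}}$ differ only in rows with an input tagged $t$. By (6),
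$$V(\sigma_{\{t\}})\le J(\sigma_{\{t\}},\omega)\le V(\sigma_\varnothing)+1/M+2Q\sqrt{R/M}.\tag{12}$$
The two instances have the same data. For $Q\le M^{1/4}$, inequalities (11) and (12) give $2e\ge|c_i|gn/2-o(1)=\Omega(d)$.

The adversarial statement follows by applying this argument to $-\mathcal L$. □

### B.7 Proof of Theorem 1

A direct scheme is both cooperative and adversarial. By Theorem 2 we may assume that $\mathcal L$ has only local and entropic atoms, with at least one entropic atom. Put
$$h(\theta)=\sum_{j\text{ entropic}}c_j\,\mathbb H_{A_j}(x_{H_j}|x_{W_j}).$$
By (4), a direct scheme for $\mathcal L$ of cost $Q$ gives one for $h$ with the same error and cost $O(Q+d^2)$. So it suffices to prove the lower bound for $h$.

By (4) and Lemma 2(a), some positive instance $\theta$ has $h(\theta)\ne0$. By continuity we may take it dyadic.

A symbol now has the form $(a,y_1,\dots,y_s)$, with $a\in\mathcal X^n$ and $y_\ell\in\{0,1\}^{b_\ell}$. Each module draws $a$ from $\theta^n$, given the $a$-parts of its inputs. A module without inputs sets every $y_\ell=0$. Any other module sets
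$$y_\ell=\phi_\ell(u^{<\ell}).$$
Here $u^{<\ell}$ encodes the parts $(a,y_1,\dots,y_{\ell-1})$ of all its inputs, and $\phi_\ell$ maps $\{0,1\}^{b_\ell}$ to itself. The lengths can be chosen recursively with $n\le b_\ell=O(n)$. We pad the instance. Its data do not depend on the maps $\phi_\ell$.

We compare two random choices of these maps.

*Injective choice.* Let the $\phi_\ell$ be independent uniform permutations. Before padding, the parts $(a,y_1,\dots,y_\ell)$ of a node determine the parts $(a,y_1,\dots,y_{\ell-1})$ of its parents. Every node of $A_j$ has a path of length less than $s$ to $W_j$. So $x_{W_j}$ determines all the $a$-parts, and these determine all the $y$-parts. Thus $h=0$ before padding and $h=O(1)$ after it.

*Lossy choice.* Let $\phi_\ell=\pi_\ell\circ\psi_\ell$, where $\psi_\ell$ is a uniform function into $\{1,\dots,M\}$ and $\pi_\ell$ is a uniform injection from that set, all independent. For any fixed maps, each $y$-part takes at most $M$ values, while the $a$-parts follow $\theta^n$. Every marginal entropy is therefore $n$ times its value under $\theta$, up to $O(\log M)$. Thus $h=nh(\theta)+O(\log M)$.

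A model query can be answered with one evaluation of each $\phi_\ell$. Until some $\psi_\ell$ has a collision on distinct queried arguments, each new answer is uniform among the unused strings, under both choices. With $Q$ queries, the two transcripts are therefore within $sQ^2/M$ in total variation.

Averaging the error guarantee over each choice and applying (6) gives
$$2e\ge n|h(\theta)|-O(\log M)-2\sqrt{sQ^3/M}.$$
For small $\gamma$ and $Q\le M^{1/4}$, this is $\Omega(d)$. □

### B.8 Proof of Theorem 4

**1)** Given a Boolean formula, choose $d$ linear in its size and large enough that it has at most $\lfloor\gamma n\rfloor$ variables. Add dummy variables to reach that number. Identify the nonzero tags in Section B.6 with assignments, and let $\Lambda$ be the set of satisfying ones.

All probabilities are dyadic, so circuits for $\sigma_\Lambda$ and a sampler for its data can be built in polynomial time. The number $v_d=\mathcal L(\sigma_\varnothing)+C(\text{data})$ depends only on $d$, and its integer part can be given as advice.

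Suppose there is a cooperative circuit scheme with error $o(d)$. If the formula is unsatisfiable, some auxiliary string gives expected output at most $v_d+o(d)$. If it is satisfiable, (11) shows that every auxiliary string gives at least $v_d+\Omega(d)$.

Polynomially many runs distinguish these cases, by Chebyshev's inequality. Amplify the success probability and include in the advice a choice of randomness that works for all formulas and auxiliary strings of this size. This puts unsatisfiability in $\mathrm{NP/poly}$. The adversarial case follows by negation.

**2)** We use lossy functions, whose connection with entropy approximation appears in Dvir et al. (2011). Peikert and Waters (2008) prove the following under the stated assumption. For security parameter $m$ and any polynomial input length, one can efficiently sample polynomial-time functions in two computationally indistinguishable modes. In one mode the function is injective, and in the other it has at most $2^m$ values.

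Use independent such functions as the $\phi_\ell$ in Section B.7, with $n=m^2$. Since $s$ is fixed, the lengths of the $y$-parts and the padded dimension $d$ are polynomial in $m$.

As before, $h=O(1)$ in the injective mode and $h=m^2h(\theta)+O(m)$ in the lossy mode, with the same data. Suppose there is a direct circuit scheme with error $O(1)$. With the integer part of $C$ as advice, repeating it polynomially many times distinguishes the two modes. A hybrid argument over the $s$ functions contradicts their indistinguishability. □
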